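# ONE HALF-SPACE PROVES THE PROJECTION EFFECT IN FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The last Euler step of flow matching with the empirical velocity field returns a local average of the training data. The Projection Effect theorem places such an average within $4\kappa r^2h^2$ of the data manifold, where $h$ is the step size, $r$ is the kernel radius and $\kappa$ controls curvature. We derive this theorem from a single linear inequality. The training points seen by the kernel lie in an explicit half-space, so their average lies there too, and this is the required bound. Under the original hypotheses, the argument gives $\kappa r^2h^2$, and this constant is optimal.

## 1 INTRODUCTION

A numerical step can move a noisy sample very close to a manifold about which the solver knows nothing. Anonymous (n.d.) proposes this effect as an explanation for generalization in flow matching. The main theorem of that work, the *Projection Effect*, says that a kernel average at bandwidth $h$ misses the manifold by only $O(h^2)$. Its proof estimates a residual vector for each training point and then rebuilds the error from those vectors. How much of this calculation is needed?

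In this paper, we replace it with the fact that *averaging preserves linear inequalities*. The curvature hypothesis is quadratic, but within the support of the kernel the quadratic has an affine upper bound. Evaluating that bound at the generated point proves the theorem.

We make two contributions:

1. We give a simpler, self-contained proof of the Projection Effect under its original hypotheses.
2. We obtain from the same argument the constant $1$ in place of $4$, and show that no smaller constant is possible.

### 1.1 RELATED WORK

The closed form of the empirical velocity field is studied by Bertrand et al. (2025), and its interpretation as a kernel smoother by Smola (2026). The theorem considered here is Theorem 1 of Anonymous (n.d.). Appendix C of that paper contains the only earlier proof we know under the same hypotheses. We keep its choice of base point and two of its elementary observations, both of which we prove again (see Section 3.2).

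Computational geometry has closely related bounds in terms of the *reach* (Federer, 1959). If points of a compact set of reach $\tau$ lie in a ball of radius $\rho<\tau$, their convex hull is within $\tau-\sqrt{\tau^2-\rho^2}$ of the set (Attali et al., 2013, Lemma 12). This does not directly give the Projection Effect, because two nearby sheets limit the reach even when $\kappa$ is arbitrarily small. Berenfeld et al. (2020, Proposition 4.4) replace $\tau$ in the bound by the smallest radius of curvature, for compact $C^3$ manifolds, using several further results on reach. We need no such results.

Our method borrows two ideas from this literature. Enclosing points, and hence their convex hull, in a half-space is used by Divol (2020, Lemma 3.1) and by Khoury & Shewchuk (2019). The latter bound the distance from a simplex to a manifold by comparing an enclosing ball with an empty tangent ball. The conversion of a ball constraint into a linear constraint on a paraboloid is the lifting map of Edelsbrunner & Seidel (1986). The same completion of the square underlies sharp bounds for linear interpolation (Waldron, 1998). Our contribution is to apply these ideas directly to the local curvature hypothesis.

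## 2 BACKGROUND: THE ONE-STEP GENERATOR

Let $y_1,\dots,y_n\in\mathbb R^D$ be training data and let $f_Z$ be the prior density. For an input $x$ and a bandwidth $h>0$, the *one-step generator* is

$$
\hat y=\sum_{i=1}^n w_iy_i,\qquad w_i=\frac{f_Z((x-y_i)/h)}{\sum_{j=1}^n f_Z((x-y_j)/h)}, \tag{1}
$$

defined whenever the denominator is positive. We call $y_i$ *active* if $w_i>0$.

Anonymous (n.d.) uses (1), with $h=1-t$, to model an Euler step from time $t$ to time $1$. The exact step has weights proportional to $f_Z((x-ty_i)/(1-t))$. It is also an instance of (1), with input $x/t$ and bandwidth $(1-t)/t$.

Throughout, $\mathcal M\subset\mathbb R^D$ is a $C^1$ submanifold, without boundary as in the original setting. We write $T_u\mathcal M$ for its tangent space at $u$ and $\mathcal T_u=u+T_u\mathcal M$ for the affine tangent space. The orthogonal projection onto a linear or affine subspace $S$ is $P_S$, and $B_\rho(x)$ is a closed ball.

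## 3 THE PROJECTION EFFECT AS A LINEAR INEQUALITY

### 3.1 THE MAIN RESULT: FROM A PARABOLOID TO A HALF-SPACE

Stand at the point of $\mathcal M$ nearest to $\hat y$, with the tangent space horizontal and $\hat y$ directly overhead. The curvature hypothesis keeps the active points below a paraboloid. The kernel keeps them inside a vertical cylinder of radius $rh$. The paraboloid meets the wall of this cylinder in a hyperplane, and lies below that hyperplane inside the cylinder. So the active points, and with them $\hat y$, lie below the hyperplane. Its height directly overhead is at most $\kappa r^2h^2$.

This picture leads to the following statement.

**Theorem 1 (Projection Effect).** *Let $y_1,\dots,y_n\in\mathcal M$, let $\hat y$ be given by (1), and let $\pi(\hat y)$ be a point of $\mathcal M$ nearest to $\hat y$. Suppose that, for some $r,\kappa,R>0$:*

- *(i) $f_Z$ vanishes outside $B_r(0)$.*
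- *(ii) All $u,v\in\mathcal M$ with $\|u-v\|\le R$ satisfy $\|v-P_{\mathcal T_u}(v)\|\le\kappa\|P_{T_u\mathcal M}(u-v)\|^2$.*

*If $4rh\le R$, then*

$$
\|\hat y-\pi(\hat y)\|\le\kappa r^2h^2 .
$$

Appendix A contains the complete proof. The hypotheses are those of the original theorem, except that the nearest point need not be unique. The bound is four times smaller, and a circle shows that no further factor can be gained (Appendix B).

**Proposition 1 (Sharpness).** *For every $c<1$, Theorem 1 becomes false if its bound is replaced by $c\,\kappa r^2h^2$.*

### 3.2 COMPARING THE PROOFS: WHAT IS REMOVED AND WHAT REMAINS

Both proofs use two preliminary facts: the error $\hat y-\pi(\hat y)$ is normal to $\mathcal M$, and the active points lie within $4rh$ of $\pi(\hat y)$. The original proof then takes four further steps:

1. It identifies $\pi(\hat y)$ with the projection of $\hat y$ onto the affine tangent space.
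2. It recenters each tangential displacement from $\pi(\hat y)$ to $\hat y$ in order to bound the corresponding normal residual.
3. It decomposes the error as a weighted sum of the residual vectors.
4. It bounds the norm of that sum by the largest residual.

We replace these steps by one scalar inequality, (2) below, evaluated at $\hat y$. This also accounts for the better constant. Bounding the residuals separately costs the squared *diameter* of the kernel's support. Our inequality costs the squared *radius* plus a linear term, and the linear term vanishes at $\hat y$.

Each of the two preliminary facts comes from a hypothesis without which the theorem fails. To see this, take the data $(-1,0),(1,0),(1,0)$, the input $x=0$ and a uniform kernel with $rh=1$, so that $\hat y=(1/3,0)$.

- **Normality uses the absence of boundary.** The pair of rays $\{(s,0):|s|\ge1\}$ satisfies (ii) for all $\kappa,R>0$, yet lies at distance $2/3$ from $\hat y$.
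- **Locality uses the restriction on $h$.** The pair of lines $\{\pm1\}\times\mathbb R$ satisfies (ii) for all $\kappa>0$ when $R<2$, and also lies at distance $2/3$ from $\hat y$.

## 4 CONCLUSION

Curvature and compact kernel support together confine the active training points to a half-space, which their average cannot leave. This proves the Projection Effect with the optimal constant. The argument uses only that the weights are nonnegative, sum to one and vanish outside a ball, so it applies equally to other local averaging rules.

## REFERENCES

Anonymous. Flow matching generalizes through discretization bias. Manuscript under double-blind review, n.d.

Dominique Attali, André Lieutier, and David Salinas. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. *Computational Geometry*, 46(4):448–465, 2013.

Clément Berenfeld, John Harvey, Marc Hoffmann, and Krishnan Shankar. Estimating the reach of a manifold via its convexity defect function. *arXiv:2001.08006*, 2020.

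Quentin Bertrand, Anne Gagneux, Mathurin Massias, and Rémi Emonet. On the closed-form of flow matching: Generalization does not arise from target stochasticity. *arXiv:2506.03719*, 2025.

Vincent Divol. Minimax adaptive estimation in manifold inference. *arXiv:2001.04896*, 2020.

Herbert Edelsbrunner and Raimund Seidel. Voronoi diagrams and arrangements. *Discrete & Computational Geometry*, 1:25–44, 1986.

Herbert Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

Marc Khoury and Jonathan Richard Shewchuk. Approximation bounds for interpolation and normals on triangulated surfaces and manifolds. *arXiv:1911.03424*, 2019.

Daniel Matsui Smola. Support-conditioned flow matching is kernel smoothing. *arXiv:2605.13386*, 2026.

Shayne Waldron. The error in linear interpolation at the vertices of a simplex. *SIAM Journal on Numerical Analysis*, 35(3):1191–1200, 1998.

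## A PROOF OF THEOREM 1 (PROJECTION EFFECT)

Move the origin to $\pi(\hat y)$, and put $\rho=rh$ and $P=P_{T_0\mathcal M}$. We may assume $\hat y\ne0$ and set $\nu=\hat y/\|\hat y\|$. The function $\|v-\hat y\|^2$ is minimized over $\mathcal M$ at $v=0$, so its gradient there, $-2\hat y$, is normal to $\mathcal M$. Thus $P\hat y=P\nu=0$.

Let $y$ be an active point. By (i), the ball $B_\rho(x)$ contains all active points, and hence $\hat y$. Since $0$ is at least as close to $\hat y$ as $y$ is, $\|y\|\le2\|y-\hat y\|\le4\rho\le R$. Therefore

$$
\langle\nu,y\rangle\;\le\;\|y-Py\|\;\le\;\kappa\|Py\|^2\;\le\;\kappa\rho^2+2\kappa\langle Px,Py\rangle, \tag{2}
$$

where we used, in order, $\nu\perp Py$, hypothesis (ii), and the expansion of $\|Py-Px\|^2\le\rho^2$.

The two ends of (2) are affine in $y$, so the inequality between them also holds at the average $\hat y$. There it reads $\|\hat y\|\le\kappa\rho^2$. $\square$

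## B PROOF OF PROPOSITION 1 (SHARPNESS)

Let $\mathcal M$ be the unit circle in $\mathbb R^2$ and let $f_Z$ be uniform on $B_1(0)$, so that $r=1$. Take $0<h<1/2$ and $R=4h$. At either endpoint, a chord of length $\ell\le R$ has a normal component of length $\ell^2/2$ and a tangential component of squared length

$$
\ell^2(1-\ell^2/4)\ge\ell^2(1-4h^2).
$$

Hence (ii) holds with $\kappa=1/(2(1-4h^2))$.

Take the two training points $(\pm h,\sqrt{1-h^2})$ and let $x$ be their midpoint. Their weights are equal, so $\hat y=x$ and $\pi(\hat y)=(0,1)$. Then

$$
\|\hat y-\pi(\hat y)\|=1-\sqrt{1-h^2}\;\ge\;\frac{h^2}{2}=(1-4h^2)\,\kappa r^2h^2 .
$$

For any $c<1$, this exceeds $c\,\kappa r^2h^2$ once $h$ is small enough. $\square$
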